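# From Mixing to Complete Contraction: A Sharp Halving Law under Two-Copy Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Doeblin coefficient bounds the complete contraction coefficient of a channel, so it certifies mixing only once the channel also contracts in the presence of an entangled reference. We study how long this can take. Norm comparisons allow a delay of $O(n)$ steps on $n$ qubits. Here we assume that each step $\mathcal N$ mixes together with its complex conjugate, meaning that every output of $\mathcal N\otimes\overline{\mathcal N}$ is within trace distance $1/4$ of the maximally mixed state. We prove that each such step halves, up to an additive constant, a rank-based measure of correlation with the reference. The complete trace-distance contraction coefficient therefore drops strictly below one within $\lceil\log_2 n\rceil+4$ steps. For random unital stabilizer channels that mix even when their randomness is revealed, one copy suffices, and the Doeblin coefficient itself approaches one in $O(\log n)$ steps. A single family of time-homogeneous channels satisfies both assumptions and keeps complete contraction coefficient one, and Doeblin coefficient zero, for $\log_2 n-O(\log\log n)$ steps. Thus the factor $1/2$ and the leading term $\log_2 n$ are optimal. For general channels, our upper bound concerns strict contraction and does not bound the approximate decoupling time.

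## 1 Introduction

### 1.1 Background

The trace-distance contraction coefficient $\eta_{\rm Tr}(\mathcal N)$ measures how well a channel $\mathcal N$ erases the difference between two inputs. Its complete version $\eta^c_{\rm Tr}(\mathcal N)$ allows both inputs to be correlated with a reference system on which they agree. George, Hirche, Nuradha, and Wilde [1] proved that the quantum Doeblin coefficient $\alpha(\mathcal N)$ controls both:
$$
\eta_{\rm Tr}(\mathcal N)\le \eta^c_{\rm Tr}(\mathcal N)\le 1-\alpha(\mathcal N). \tag{1}
$$
They used (1) to bound the mixing time of a quantum Markov chain. They also introduced the decoupling time, its counterpart with a reference, and bounded it in the same way.

When $\alpha(\mathcal N)=0$, one can apply (1) to a block $\mathcal N^t$ of several steps. This cannot succeed while $\eta^c_{\rm Tr}(\mathcal N^t)=1$, and neither can any other upper bound on the complete coefficient. Suppose, then, that a channel on $n$ qubits already mixes in one step. How long must a block be before it contracts completely?

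Mixing channels eventually decouple [2], and Singh, Rahaman, and Datta [3] gave bounds quadratic in the dimension on how long zero-error communication through them can persist. For a channel that mixes in one step, the best upper bound that we know of is $O(n)$. It comes from the comparison $\|\cdot\|_\diamond\le 2^n\|\cdot\|_{1\to1}$ between the diamond norm and the induced trace norm; see [6, Eq. (12)] and the related lemma in [1]. For a single step the two norms do differ: randomizing channels can preserve correlations with a reference [4], and so can channels that scramble their input and keep slightly less than half of it [5, 6].

### 1.2 Summary of Contributions

We show that the worst-case delay is logarithmic in $n$ under either of two mixing assumptions. Neither assumption involves a noiseless reference, and both take the maximally mixed state as the target.

1. We prove a halving law (Theorem 6). We associate with each channel a rank deficit $\Delta$, which bounds the number of bits that it can carry with entanglement assistance and zero error. If every output of $\mathcal N\otimes\overline{\mathcal N}$ is within trace distance $\varepsilon<1$ of the maximally mixed state, then
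$$
\Delta(\mathcal N\circ\mathcal M)\le\tfrac12\Delta(\mathcal M)-\log(1-\varepsilon)
$$
for every channel $\mathcal M$. The inequality contains no dimension factor. For $\varepsilon=1/4$, it gives $\eta^c_{\rm Tr}<1$ after $\lceil\log n\rceil+4$ steps (Corollary 7).

2. We prove a quantitative converse to (1) for random unital stabilizer channels (Theorem 8). If one copy mixes to within $\varepsilon$ with its randomness revealed, then $1-\alpha(\mathcal N^t)\le 2n(1/2+\varepsilon)^t$.

3. We construct a time-homogeneous chain that attains the leading term of both bounds (Theorem 11).

Table 1 collects the resulting times. Logarithms are base two, and $u_2$ and $u_{\rm rev}$ denote the two mixing errors just described.

| Assumption | Quantity | Norm comparison | Upper bound here | Attained here |
|---|---|---|---|---|
| $u_2\le 1/4$ | First $t$ with $\eta^c_{\rm Tr}(\mathcal N^t)<1$ | $O(n)$ | $\lceil\log n\rceil+4$ | $\log n-4\log\log n-O(1)$ |
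| Stabilizer, $u_{\rm rev}\le 1/n$ | First $t$ with $\alpha(\mathcal N^t)\ge 3/4$; decoupling time at accuracy $1/4$ | $O(n/\log n)$ | $\log n+O(1)$ | $\log n-4\log\log n-O(1)$ |

*Table 1: Worst-case times for unital channels on $n$ qubits.*

## 2 Preliminaries

All systems are finite dimensional. We write $d_A$ for the dimension of $A$, $\pi_A=I_A/d_A$ for its maximally mixed state, and $\mathcal R^\pi$ for the channel that always outputs $\pi$. The trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ obey $1-\sqrt F\le T\le\sqrt{1-F}$. For this and other standard facts, see [7].

### 2.1 Coefficients and Times

Following [1], let
$$
\eta^c_{\rm Tr}(\mathcal N)=\sup_{R,\ \rho_{RA}\ne\sigma_{RA},\ \rho_R=\sigma_R}\frac{T\big((\mathrm{id}\otimes\mathcal N)(\rho),(\mathrm{id}\otimes\mathcal N)(\sigma)\big)}{T(\rho,\sigma)} .
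$$
Taking $R$ trivial gives $\eta_{\rm Tr}(\mathcal N)$. The Doeblin coefficient $\alpha(\mathcal N)$ is the largest value of $\operatorname{Tr}X$ over Hermitian $X$ such that $\mathcal N-\operatorname{Tr}[\cdot]X$ is completely positive.

The conjugate channel $\overline{\mathcal N}$ is obtained by conjugating the Kraus operators of $\mathcal N$ entrywise in fixed bases.

**Definition 1 (Mixing Errors).** For a channel $\mathcal N_{A\to B}$, let
$$
u(\mathcal N)=\max_\rho T(\mathcal N(\rho),\pi_B),\qquad u_2(\mathcal N)=u(\mathcal N\otimes\overline{\mathcal N}).
$$
For a channel presented as a mixture $\mathcal N=\mathbb E_y\,\mathcal N_y$, the error with revealed randomness is
$$
u_{\rm rev}(\mathcal N)=\max_\rho\ \mathbb E_y\,T(\mathcal N_y(\rho),\pi_B).
$$

Both $u_2$ and $u_{\rm rev}$ are at least $u$, and $\eta_{\rm Tr}\le 2u$. For classical channels $u_2\le 2u$, so the second copy costs only a constant factor there.

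For a unital channel on $A$, the mixing time $t_{\rm mix}(\mathcal N,\delta)$ is the least $t\ge1$ with $u(\mathcal N^t)\le\delta$. The decoupling time $t_{\rm dec}(\mathcal N,\delta)$ is the least $t\ge1$ such that
$$
T\big((\mathrm{id}\otimes\mathcal N^t)(\rho_{RA}),\rho_R\otimes\pi_A\big)\le\delta
$$
for all $R$ and $\rho_{RA}$. We also use the *complete contraction time*
$$
t_c(\mathcal N)=\min\{t\ge1:\eta^c_{\rm Tr}(\mathcal N^t)<1\}.
$$

### 2.2 Complete Contraction and Zero-Error Communication

The equivalence of the last two conditions below goes back to Duan, Severini, and Winter [8]. We give a proof because the supremum defining $\eta^c_{\rm Tr}$ runs over references of unbounded size.

**Lemma 2.** For a channel $\mathcal M_{A\to B}$ with Kraus operators $K_i$, the following are equivalent:

1. $\eta^c_{\rm Tr}(\mathcal M)=1$.
2. The operators $K_i^\dagger K_j$ do not span all operators on $A$.
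3. There are pure states $\psi_{RA}$ and $\phi_{RA}$ with $\psi_R=\phi_R$ whose outputs under $\mathrm{id}\otimes\mathcal M$ are orthogonal.

*Proof.* Assume (2). The span is closed under adjoints, so it is orthogonal to some Hermitian $H$ with $\|H\|_1=1$. Write $H=U|H|$ with $U$ unitary. Let $|\psi\rangle$ purify $|H|$, and put $|\phi\rangle=(I\otimes U)|\psi\rangle$. Then
$$
\langle\psi|I\otimes K_i^\dagger K_j|\phi\rangle=\operatorname{Tr}[K_i^\dagger K_jH]=0
$$
for all $i,j$, which gives (3). The implication from (3) to (1) is immediate.

Now suppose that (2) fails. Then the complementary channel $\mathcal M^c$ is injective and has a linear left inverse $\mathcal L$. Put $c=1/\|\mathcal L\|_\diamond>0$.

In the definition of $\eta^c_{\rm Tr}$, replace $\rho$ and $\sigma$ by the normalized positive and negative parts of $\rho-\sigma$. This preserves the ratio and the equality of the marginals, and makes the denominator one. Let $|\psi\rangle$ and $|\phi\rangle$ be purifications on $RAR'$.

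For any subsystem $C$, Uhlmann's theorem gives $\sqrt{F(\psi_C,\phi_C)}=\|\operatorname{Tr}_C|\psi\rangle\langle\phi|\|_1$. Hence $X=\operatorname{Tr}_R|\psi\rangle\langle\phi|$ has trace norm one, and the root fidelity of the two outputs on $RB$ is
$$
\|(\mathcal M^c\otimes\mathrm{id}_{R'})(X)\|_1\ge c .
$$
Thus $\eta^c_{\rm Tr}(\mathcal M)\le\sqrt{1-c^2}<1$. ∎

Two orthogonal states cannot both be at distance less than $1/2$ from the same state. Lemma 2 and (1) therefore give
$$
t_{\rm dec}(\mathcal N,\delta)\ge t_c(\mathcal N)\ \text{ for }\delta<\tfrac12,\qquad \alpha(\mathcal N^t)=0\ \text{ for }1\le t<t_c(\mathcal N). \tag{2}
$$

### 2.3 Stabilizer Channels and Linear Extractors

We label the Hermitian Pauli operators on $n$ qubits as $W_v$, with $v\in\mathbb F_2^{2n}$. Their commutation relations define a symplectic form on the labels, and $V^\perp$ denotes the complement of a subspace $V$ under this form.

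A *unital stabilizer channel* is a composition of Clifford unitaries and complete depolarizations of individual qubits. For each such channel there are a subspace $V$ and an injective linear map $\varphi:V\to\mathbb F_2^{2n}$ such that
$$
W_v\mapsto\pm W_{\varphi(v)}\ \ (v\in V),\qquad W_v\mapsto0\ \ (v\notin V). \tag{3}
$$
Indeed, both kinds of generator have this form, and it is preserved under composition.

Our construction uses the following result of De, Portmann, Vidick, and Renner [9, Section 5.1] on Trevisan's extractor.

**Extractor theorem.** There is a constant $c_0$ with the following property. Let $N\ge m\ge2$, let $\theta\in(0,1/2)$, and put $\ell=\log(N/\theta)$. There are linear maps $E_1,\dots,E_s:\mathbb F_2^N\to\mathbb F_2^m$, with $\log s\le c_0\ell^3$, such that every classical–quantum state with $H_{\min}(X|C)_\omega\ge m+c_0\ell$ satisfies
$$
\frac1s\sum_{y=1}^sT(\omega_{E_y(X)C},\pi\otimes\omega_C)\le\theta. \tag{4}
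$$

The maps are linear when the construction is run with a linear list-decodable code, such as Reed–Solomon concatenated with Hadamard. For a fixed seed $y$, each output bit is then a fixed coordinate of the codeword of $X$. About the min-entropy we need only that $\omega_{XC}\le2^{-h}I_X\otimes\sigma_C$ for a state $\sigma_C$ implies $H_{\min}(X|C)_\omega\ge h$.

## 3 The Halving Law

In this section we prove the upper bound for general channels. The proof combines an inequality for subspaces with a change of basis on the reference that makes the inequality effective.

### 3.1 Rank Deficit of a Channel

**Definition 3 (Rank Deficit).** For a channel $\mathcal M_{A\to B}$, let
$$
\mu(\mathcal M)=\min_{R,\ \psi_{RA}}\frac{\operatorname{rank}(\mathrm{id}\otimes\mathcal M)(\psi_{RA})}{d_Rd_B},\qquad \Delta(\mathcal M)=-\log\mu(\mathcal M),
$$
where $\psi_{RA}$ ranges over pure states with $\psi_R$ invertible.

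The minimum is attained, since $d_R\le d_A$ and the ratio takes finitely many values. We have $\Delta\ge0$ and $\Delta(\mathrm{id}_A)=2\log d_A$.

The bound $\operatorname{rank}(\mathrm{id}\otimes\mathcal M)(\rho)\ge\mu(\mathcal M)d_Rd_B$ extends to mixed states with $\rho_R$ invertible, by induction on $d_R$. To see this, choose a vector in the support of $\rho$, and let $R_0$ be the support of its marginal on $R$. The output support then contains a subspace of $R_0\otimes B$ of dimension at least $\mu(\mathcal M)d_{R_0}d_B$. Projecting $R$ onto the orthogonal complement of $R_0$ annihilates this subspace. By induction, the projected support has dimension at least $\mu(\mathcal M)(d_R-d_{R_0})d_B$, and the two dimensions add.

Suppose now that $M$ states have a common marginal on $R$ and mutually orthogonal outputs. Restricting $R$ to the support of that marginal and adding ranks gives $\log M\le\Delta(\mathcal M)$. In particular, by Lemma 2,
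$$
\Delta(\mathcal M)<1\quad\Longrightarrow\quad\eta^c_{\rm Tr}(\mathcal M)<1. \tag{5}
$$

### 3.2 An Inequality for Subspaces

The next lemma is the only place where two-copy mixing enters. Evaluating $\mathcal N\otimes\overline{\mathcal N}$ on an entangled input is familiar from Hayden and Winter [10]. The argument is also related in spirit to comparisons between canonical and general purifications [11].

**Lemma 4.** Let $\mathcal N_{A\to B}$ have Kraus operators $K_i$. Let $P\ne0$ and $Q$ be projectors on $RA$ and $RB$ such that every $I_R\otimes K_i$ maps the range of $P$ into the range of $Q$. Then
$$
(1-u_2(\mathcal N))^2\,\frac{\operatorname{Tr}P}{d_Rd_A}\le\frac{\operatorname{Tr}[(\operatorname{Tr}_BQ)^2]}{d_Rd_B^2}. \tag{6}
$$

*Proof.* For an operator $X$ on a system $C$, write $|X\rangle\rangle=\sum_{ij}X_{ij}|i\rangle_C|j\rangle_{\bar C}$, so that $(K\otimes\overline L)|X\rangle\rangle=|KXL^\dagger\rangle\rangle$. Put $|\Omega\rangle=|I_R\rangle\rangle/\sqrt{d_R}$, and define a vector on $A\bar A$ by
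$$
|\omega\rangle=(\langle\Omega|\otimes I)|P\rangle\rangle=|\operatorname{Tr}_RP\rangle\rangle/\sqrt{d_R}.
$$
The Cauchy–Schwarz inequality gives
$$
\langle\omega|\omega\rangle=\frac{\operatorname{Tr}[(\operatorname{Tr}_RP)^2]}{d_R}\ge\frac{(\operatorname{Tr}P)^2}{d_Rd_A}. \tag{7}
$$

We bound $\operatorname{Tr}\sqrt\sigma$ from both sides, where $\sigma=(\mathcal N\otimes\overline{\mathcal N})(|\omega\rangle\langle\omega|)$. After normalization, $\sigma$ has root fidelity at least $1-u_2(\mathcal N)$ with $\pi_{B\bar B}$. That is,
$$
\operatorname{Tr}\sqrt\sigma\ge(1-u_2(\mathcal N))\,d_B\sqrt{\langle\omega|\omega\rangle}. \tag{8}
$$

For the upper bound, let
$$
\Xi=(\mathrm{id}_{R\bar R}\otimes\mathcal N\otimes\overline{\mathcal N})(|P\rangle\rangle\langle\langle P|),\qquad J=(\langle\Omega|\otimes I)(Q\otimes\overline Q).
$$
We have $\operatorname{Tr}\Xi=\operatorname{Tr}P$. The support of $\Xi$ is spanned by the vectors $|K_iPK_j^\dagger\rangle\rangle$, and $Q\otimes\overline Q$ fixes each of them by assumption. Since $\langle\Omega|$ acts only on $R\bar R$, it follows that $\sigma=J\Xi J^\dagger$.

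Put $Z=\operatorname{Tr}_BQ$. Then
$$
\|J\|_2^2=\langle\Omega|Z\otimes\overline Z|\Omega\rangle=\operatorname{Tr}[Z^2]/d_R .
$$
Hölder's inequality now gives
$$
\operatorname{Tr}\sqrt\sigma=\|J\Xi^{1/2}\|_1\le\|J\|_2\|\Xi^{1/2}\|_2=\sqrt{\operatorname{Tr}[Z^2]\operatorname{Tr}[P]/d_R}. \tag{9}
$$
Squaring (8) and (9) and using (7) proves the claim. ∎

### 3.3 Balancing the Reference

If $\operatorname{Tr}_BQ$ is proportional to the identity, the right side of (6) is the square of the relative rank of $Q$. The following lemma shows when an invertible operator on $R$ can arrange this approximately. It is an instance of Kempf–Ness theory [12], close to Forster's scaling theorem [13]. We include an elementary proof.

**Lemma 5.** Let $S\subseteq R\otimes B$ have dimension $m\ge1$, and put $r=d_R$. Suppose that
$$
\dim(\Pi\otimes I)S\ge\frac mr\operatorname{rank}\Pi \tag{10}
$$
for every orthogonal projector $\Pi$ on $R$. Then there are invertible operators $g$ on $R$ for which the projector $Q_g$ onto $(g\otimes I)S$ has $\operatorname{Tr}_BQ_g$ arbitrarily close to $(m/r)I_R$.

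*Proof.* Let $G$ be an isometry from $\mathbb C^m$ onto $S$. For $\det g=1$, define
$$
\Phi(g)=\det[G^\dagger(g^\dagger g\otimes I)G].
$$

We first show that $\inf\Phi>0$. Write $g^\dagger g=U^\dagger\operatorname{diag}(\lambda_1,\dots,\lambda_r)U$, with $\lambda_1\ge\dots\ge\lambda_r$ and $\prod_i\lambda_i=1$. The rows of $G_U=(U\otimes I)G$ are indexed by pairs $(i,b)$. By the Cauchy–Binet formula,
$$
\Phi(g)=\sum_{|\mathcal J|=m}|\det(G_U)_{\mathcal J}|^2\prod_{(i,b)\in\mathcal J}\lambda_i ,
$$
where $\mathcal J$ ranges over sets of $m$ rows.

Let $c_j$ count the rows of $\mathcal J$ with $i\le j$. Call $\mathcal J$ balanced if $c_j\ge jm/r$ for all $j$. For such a set, summation by parts gives
$$
\sum_{(i,b)\in\mathcal J}\ln\lambda_i=\sum_{j=1}^{r-1}\Big(c_j-\frac{jm}r\Big)(\ln\lambda_j-\ln\lambda_{j+1})\ge0 .
$$
By (10), the rows of $G_U$ with $i\le j$ have rank at least $jm/r$. Choosing independent rows greedily, in order of increasing $i$, therefore produces a balanced set with nonzero minor. The sum of $|\det(G_U)_{\mathcal J}|^2$ over balanced sets is thus a positive continuous function of $U$. Its minimum over the unitary group is a positive lower bound on $\Phi$.

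Now fix $\gamma\in(0,1)$, and choose $g$ with $\ln\Phi(g)\le\ln\inf\Phi+\gamma^2$. Let $G_g$ be an isometry onto $(g\otimes I)S$. For every traceless Hermitian $h$ with $\|h\|_\infty\le1$,
$$
-\gamma^2\le\ln\frac{\Phi(e^{\gamma h/2}g)}{\Phi(g)}=\ln\det[G_g^\dagger(e^{\gamma h}\otimes I)G_g]\le\gamma\operatorname{Tr}[h\operatorname{Tr}_BQ_g]+\gamma^2m .
$$
The last inequality uses $\ln\det X\le\operatorname{Tr}[X-I]$ and $e^x\le1+x+x^2$ for $|x|\le1$.

Let $Y=\operatorname{Tr}_BQ_g-(m/r)I$, which is traceless. If $Y\neq0$, the choice $h=-Y/\|Y\|_\infty$ gives $\|Y\|_\infty\le\gamma(m+1)$. Since $\gamma$ is arbitrary, the proof is complete. ∎

### 3.4 Concatenation

**Theorem 6 (Halving Law).** For all channels $\mathcal M_{A'\to A}$ and $\mathcal N_{A\to B}$ with $u_2(\mathcal N)<1$,
$$
\Delta(\mathcal N\circ\mathcal M)\le\tfrac12\Delta(\mathcal M)-\log(1-u_2(\mathcal N)). \tag{11}
$$

*Proof.* Let $\psi_{RA'}$ attain $\mu(\mathcal N\circ\mathcal M)$, and let $S\subseteq R\otimes B$ be the support of its output. Operators on $R$ commute with the channel. Hence, for a nonzero projector $\Pi$ on $R$, the input $(\Pi\otimes I)|\psi\rangle$ has output support $(\Pi\otimes I)S$. After normalization, this input is admissible in Definition 3 with reference $\Pi R$. The optimality of $\psi$ therefore implies (10).

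Take $g$ from Lemma 5. Let $P_g$ project onto the support of the output of $\mathrm{id}\otimes\mathcal M$ on $(g\otimes I)|\psi\rangle$. Since $g$ is invertible,
$$
\operatorname{Tr}P_g\ge\mu(\mathcal M)\,d_Rd_A .
$$
The pair $(P_g,Q_g)$ satisfies the assumption of Lemma 4. Letting $\operatorname{Tr}_BQ_g$ tend to $(\dim S/d_R)I$ in (6), we obtain
$$
(1-u_2(\mathcal N))^2\,\mu(\mathcal M)\le\Big(\frac{\dim S}{d_Rd_B}\Big)^2=\mu(\mathcal N\circ\mathcal M)^2 .
$$
Taking logarithms gives (11). ∎

**Corollary 7.** Let $\mathcal G_t=\mathcal N_t\circ\dots\circ\mathcal N_1$, where the first input has $n$ qubits and the other systems have arbitrary finite dimensions. If $u_2(\mathcal N_i)\le\varepsilon<1$ for all $i$, then
$$
\Delta(\mathcal G_t)\le2^{1-t}n-2\log(1-\varepsilon). \tag{12}
$$
If $\varepsilon\le1/4$ and $t\ge\log n+4$, then $\eta^c_{\rm Tr}(\mathcal G_t)<1$.

*Proof.* Iterate (11), starting from $\Delta(\mathrm{id})=2n$. Under the further assumptions, the right side of (12) is at most $1/8+\log(16/9)<1$, and (5) applies. ∎

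**Remark (Intermediate Control).** We have $u_2(\mathcal N\circ\mathcal C)\le u_2(\mathcal N)$ for every channel $\mathcal C$. Corollary 7 therefore remains valid when arbitrary operations on the system, including error correction, are inserted between the steps.

## 4 Doeblin Coefficients of Stabilizer Mixtures

For stabilizer channels, the halving can be seen directly on the surviving Pauli operators. This gives a quantitative statement that needs only one copy of the channel, provided that mixing holds with the randomness revealed.

**Theorem 8.** Let $\mathcal N=\mathbb E_y\,\mathcal N_y$ be a mixture of unital stabilizer channels on $n$ qubits, with $u_{\rm rev}(\mathcal N)\le\varepsilon<1/2$. Then, for all $t\ge1$ and $\delta\in(0,1)$,
$$
1-\alpha(\mathcal N^t)\le2n\Big(\frac12+\varepsilon\Big)^t,\qquad t_{\rm dec}(\mathcal N,\delta)\le\left\lceil\frac{\log(2n/\delta)}{1-\log(1+2\varepsilon)}\right\rceil .
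$$

*Proof.* Draw $y_1,y_2,\dots$ independently. By (3), the image of $\mathcal N_{y_t}\circ\dots\circ\mathcal N_{y_1}$ is spanned by the Pauli operators with labels in some subspace $S_t$. Put $k_t=\dim S_t$, so that $k_0=2n$. If $V_y$ denotes the subspace in (3) for $\mathcal N_y$, then
$$
k_{t+1}=\dim(S_t\cap V_{y_{t+1}}).
$$

Condition on $y_1,\dots,y_t$. The space $S_t$ contains an isotropic subspace $S'$ of dimension at least $k_t/2$. Let $\rho$ be a joint eigenstate of the commuting operators $W_v$ with $v\in S'$.

If $S'\cap V_y$ contains a nonzero $v$, then by (3) a nonidentity Pauli operator has expectation $\pm1$ in $\mathcal N_y(\rho)$. In that case $T(\mathcal N_y(\rho),\pi)\ge1/2$. The assumption on $u_{\rm rev}$ bounds the probability of this event by $2\varepsilon$. Outside this event, $k_{t+1}\le k_t-\dim S'\le k_t/2$. Since $k_{t+1}\le k_t$ always, we conclude that
$$
\mathbb E[k_{t+1}]\le(\tfrac12+\varepsilon)\,\mathbb E[k_t].
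$$

Consequently $q=\Pr[k_t\ge1]\le2n(1/2+\varepsilon)^t$. When $k_t=0$, the composition equals $\mathcal R^\pi$. Thus $\mathcal N^t=(1-q)\mathcal R^\pi+q\mathcal C$ for some channel $\mathcal C$, and both claims follow. ∎

## 5 Channels Attaining the Bounds

The construction follows the picture in [5, 6]: a scrambled system can look maximally mixed on just under half of its qubits. We need two further properties. The scrambling must use little randomness, so that the Kraus rank stays small under concatenation. It must also remain effective when many such channels act in parallel on an entangled input.

### 5.1 A Single Stage

Extractors have previously been used to obtain uncertainty relations [14], and their relation to decoupling is discussed in [15]. The following lemma is the version that we need as a tool.

**Lemma 9.** There is a constant $c_1\ge1$ with the following property. Let $\theta\in(0,1/4)$, and let $a,k\ge1$ be integers with $2k\le a-c_1\log(a/\theta)$. Let $A=BE$ consist of $a$ qubits, of which $B$ has $k$. There are Clifford unitaries $U_1,\dots,U_s$, with $\log s\le c_1\log^3(a/\theta)$, such that the channel
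$$
\widehat{\mathcal B}(\rho)=\frac1s\sum_{y=1}^s|y\rangle\langle y|_Y\otimes\operatorname{Tr}_E[U_y\rho U_y^\dagger]
$$
satisfies
$$
T\big((\widehat{\mathcal B}\otimes\mathrm{id})(\rho_{AC}),\pi_{YB}\otimes\rho_C\big)\le4\theta \tag{13}
$$
for every system $C$ and every state with $\rho_{AC}\le(2/\theta)\,I_A\otimes\pi_C$.

*Proof.* Use the extractor theorem with $N=2a$ and $m=2k+\lceil\log(3/\theta)\rceil$. If $c_1$ is large enough, the bound on $s$ holds, and (4) applies whenever the min-entropy is at least $a-\log(2/\theta)$. Applying (4) to a uniform $X$ without side information shows that at most a fraction $2\theta$ of the maps $E_y$ fail to be surjective.

Precompose all the maps with one uniformly random invertible linear map. This preserves (4). Put $H_y=\ker E_y$ and $V_y=H_y^\perp$. For each surjective $E_y$, the space $V_y$ is a uniformly random $m$-dimensional subspace.

Conditioned on containing a given nonzero $v$, such a subspace lies in $v^\perp$ with probability
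$$
\frac{2^{2a-m}-1}{2^{2a-1}-1}\le2^{1-m}.
$$
Hence $\mathbb E\,|V_y\cap V_y^\perp|\le3$. Call $y$ good if $E_y$ is surjective and $|V_y\cap V_y^\perp|\le3/\theta$. By Markov's inequality and averaging, we can fix the invertible map so that at most a fraction $3\theta$ of the seeds are not good.

For a good seed, $V_y$ contains a nondegenerate subspace of dimension $2k$. Extend a symplectic basis of this subspace to the whole space. This yields a Clifford unitary $U_y$ that carries the Pauli operators of the subspace to those of $B$, up to signs. For all other seeds, take $U_y=I$.

Given $\rho_{AC}$ as in the statement, define
$$
\omega_{XAC}=4^{-a}\sum_x|x\rangle\langle x|\otimes W_x\rho_{AC}W_x\ \le\ \frac2\theta\,2^{-a}\,I_X\otimes\pi_A\otimes\pi_C .
$$
Thus $H_{\min}(X|AC)_\omega\ge a-\log(2/\theta)$. Moreover, $\omega_{AC}=\pi_A\otimes\rho_C$.

Let $\mathcal T_y$ denote the average of conjugation by $W_x$ over $x\in H_y$. For a good seed, $E_y(X)$ is uniform, and each conditional state on $AC$ is a Pauli conjugate of $\mathcal T_y(\rho_{AC})$. Since $\pi_A\otimes\rho_C$ is invariant under Pauli conjugation, (4) implies
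$$
\frac1s\sum_{y\text{ good}}T\big(\mathcal T_y(\rho_{AC}),\pi_A\otimes\rho_C\big)\le\theta .
$$

The map $\mathcal T_y$ preserves the expectation of $W_v\otimes M_C$ for every $v\in V_y$ and every operator $M_C$. Therefore
$$
\operatorname{Tr}_E[U_y\rho_{AC} U_y^\dagger]=\operatorname{Tr}_E[U_y\mathcal T_y(\rho_{AC})U_y^\dagger]
$$
for good $y$. By data processing, the good seeds contribute at most $\theta$ to (13). The other seeds contribute at most $3\theta$. ∎

### 5.2 Stages in Parallel

**Lemma 10.** Let $\widehat{\mathcal B}$ be a channel from Lemma 9, or its conjugate. For every channel $\mathcal M_{A'\to C}$,
$$
u(\widehat{\mathcal B}\otimes\mathcal M)\le2u(\mathcal M)+5\theta .
$$

*Proof.* Conjugating a channel does not change $u$, so it suffices to treat $\widehat{\mathcal B}$ itself. Fix an input on $AA'$, and let $\rho_{AC}$ be the state after $\mathcal M$ acts. Split its spectral decomposition as $\rho=\rho'+\rho''$, where $\rho''$ contains the eigenvalues larger than $1/(\theta d_C)$. Then $\operatorname{rank}\rho''\le\theta d_C$.

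For each basis vector $|i\rangle$ of $A$, we have
$$
\langle i|\rho''|i\rangle\le\langle i|\rho|i\rangle=p_i\,\mathcal M(\sigma_i),
$$
where $(p_i)_i$ is a probability distribution and each $\sigma_i$ is a state. The left side has rank at most $\theta d_C$. Testing with its support projector shows that its trace is at most $p_i(\theta+u(\mathcal M))$. Summing over $i$ gives
$$
q:=\operatorname{Tr}\rho''\le\theta+u(\mathcal M).
$$

If $q>1/2$, the claimed bound exceeds one and holds trivially. Otherwise $\rho'/(1-q)$ satisfies the assumption of Lemma 9. By convexity, $(\widehat{\mathcal B}\otimes\mathrm{id})(\rho)$ is then within $4\theta+q$ of $\pi_{YB}\otimes\rho_C$. Since $T(\rho_C,\pi_C)\le u(\mathcal M)$, the triangle inequality finishes the proof. ∎

### 5.3 The Homogeneous Chain

**Theorem 11.** There is a constant $C$ with the following property. Let $n\ge2$, let $\varepsilon\in(0,1/4]$, and put $L=\log(n/\varepsilon)$. There are a mixture $\mathcal N$ of unital stabilizer channels on $n$ qubits and a nonnegative integer
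$$
D\ge\log n-4\log L-C
$$
such that the following hold:

1. $u_2(\mathcal N)\le\varepsilon$ and $u_{\rm rev}(\mathcal N)\le\varepsilon$.
2. $\eta^c_{\rm Tr}(\mathcal N^t)=1$ and $\alpha(\mathcal N^t)=0$ for $1\le t\le D$, while $\mathcal N^{D+1}=\mathcal R^\pi$.
3. $\Delta(\mathcal N^t)\ge2^{-t}n-CL^4$ for all $t\ge1$.

*Proof.* Set
$$
\theta=\frac{\varepsilon}{5n^2},\qquad b=\lceil c_1\log(n/\theta)\rceil,\qquad\beta=c_1\log^3(n/\theta),\qquad n_t=\lfloor2^{-t-1}n\rfloor-b .
$$
Then $b=O(L)$, $\beta=O(L^3)$, and $2n_t\le n_{t-1}-b$.

If $n_1\le\beta\log n$, then $n=O(L^4)$, and the theorem holds with $\mathcal N=\mathcal R^\pi$ and $D=0$. Otherwise let $D$ be the largest integer with $n_D>\beta\log n$. We have $1\le D\le\log n$. Maximality gives $2^{-D}n=O(L^4)$, which is the stated lower bound on $D$.

Since $\sum_{t=0}^Dn_t\le n$, we can choose disjoint registers $B_0,\dots,B_D$, with $n_t$ qubits in $B_t$. For $1\le t\le D$, Lemma 9 provides a stage $\widehat{\mathcal B}_t$ from $B_{t-1}$ to $Y_tB_t$ with at most $2^\beta$ seeds. Let $\mathcal B_t$ be this stage with $Y_t$ discarded.

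The channel $\mathcal N$ applies all the $\mathcal B_t$ in parallel, so that the old content of $B_{t-1}$ determines the new content of $B_t$. It discards the old content of $B_D$. It resets $B_0$ and any unused qubits to the maximally mixed state. For fixed seeds, this is a unital stabilizer channel.

*Item 1.* Applying Lemma 10 repeatedly, starting from a trivial channel, gives
$$
u\Big(\bigotimes_{t=1}^D\widehat{\mathcal B}_t\otimes\overline{\widehat{\mathcal B}_t}\Big)\le5\theta(4^D-1)\le5\theta n^2=\varepsilon .
$$
Discarding additional inputs and appending maximally mixed outputs do not increase $u$. Tracing out the seeds therefore gives $u_2(\mathcal N)\le\varepsilon$. Tracing out the conjugate copy instead gives $u_{\rm rev}(\mathcal N)\le\varepsilon$.

*Item 2.* After $t\le D$ steps, the content of $B_t$ is obtained from the initial content of $B_0$ by the channel $\mathcal G_t=\mathcal B_t\circ\dots\circ\mathcal B_1$. Each $\mathcal B_j$ has a Kraus representation with at most $2^{\beta+n_{j-1}-n_j}$ operators. Hence $\mathcal G_t$ has one with
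$$
e_t\le2^{t\beta+n_0-n_t}<2^{n_0} \tag{14}
$$
operators. The $e_t^2$ products $K_i^\dagger K_j$ cannot span a space of dimension $4^{n_0}$.

Lemma 2 thus gives two states on $RB_0$, with the same marginal on $R$, whose outputs under $\mathcal G_t$ are orthogonal. Appending a fixed state on the other qubits shows that $\eta^c_{\rm Tr}(\mathcal N^t)=1$. By (1), $\alpha(\mathcal N^t)=0$.

Each $\mathcal B_t$ maps the maximally mixed state to the maximally mixed state. By induction, after $t+1$ steps the registers $B_0,\dots,B_t$ are maximally mixed and uncorrelated with everything else. Hence $\mathcal N^{D+1}=\mathcal R^\pi$.

*Item 3.* Let $t\le D$. Take a maximally entangled input on $RB_0$ and a pure state on the other qubits. The output marginal on $RB_t$ has rank at most $e_t$. The support of the full output lies in the tensor product of the support of this marginal with the remaining qubits. By (14),
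$$
\Delta(\mathcal N^t)\ge n_0+n_t-\log e_t\ge2n_t-t\beta\ge2^{-t}n-O(L^4).
$$
For $t>D$, the claim follows from $\Delta\ge0$ and $2^{-D}n=O(L^4)$. ∎

**Remark.** The channel in Theorem 11 is a finite root of the completely depolarizing channel. Such roots were studied by Ahlbrecht, Richter, and Werner [16].

## 6 Applications to Mixing and Decoupling Times

We now combine the upper and lower bounds.

**Corollary 12 (Sharp Delay).** Every unital channel on $n$ qubits satisfies
$$
t_c(\mathcal N)\le(\lceil\log n\rceil+4)\;t_{\rm mix}(\mathcal N\otimes\overline{\mathcal N},1/4).
$$
Conversely, there are unital channels on $n$ qubits with
$$
t_{\rm mix}(\mathcal N\otimes\overline{\mathcal N},1/4)=1,\qquad t_c(\mathcal N)\ge\log n-4\log\log n-O(1).
$$

*Proof.* For the first statement, apply Corollary 7 to blocks of length $t_{\rm mix}(\mathcal N\otimes\overline{\mathcal N},1/4)$. For the second, apply Theorem 11 with $\varepsilon=1/4$. ∎

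**Corollary 13 (Sharp Doeblin and Decoupling Times).** Fix $\delta\in(0,1/2)$. Consider mixtures of unital stabilizer channels on $n\ge4$ qubits with $u_{\rm rev}\le1/n$. Over this class, the worst-case value of each of
$$
t_{\rm dec}(\mathcal N,\delta)\qquad\text{and}\qquad\min\{t:\alpha(\mathcal N^t)\ge1-\delta\}
$$
lies between $\log n-4\log\log n-O(1)$ and $\log n+O_\delta(1)$. Under the weaker assumption $u_{\rm rev}\le1/4$, both worst-case values are $\Theta(\log n)$.

*Proof.* The upper bounds follow from Theorem 8, since $(1+2/n)^t$ is bounded for $t=O(\log n)$. The lower bounds follow from Theorem 11 and (2). ∎

**Discussion.** The factor $1/2$ in (11) cannot be lowered, even at the price of a larger additive constant. Suppose that a factor $0\le\lambda<1/2$ were valid for all channels with $u_2\le1/4$. Iteration would give $\Delta(\mathcal N^t)\le2\lambda^tn+O(1)$. For a fixed $t$ with $2\lambda^t<2^{-t}$, this contradicts Item 3 of Theorem 11 as $n\to\infty$.

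These results also show how far the method of [1] can be improved by changing the coefficient. On the channels of Theorem 11, every upper bound on the complete contraction coefficient is trivial for blocks of length up to $\log n-O(\log\log n)$. This includes bounds that are not efficiently computable. Under two-copy mixing, Corollary 7 shows that this obstruction always disappears by length $\lceil\log n\rceil+4$. For the stabilizer mixtures of Corollary 13, the coefficient $\alpha$ already gives the optimal worst-case decoupling time, to leading order when $u_{\rm rev}\le1/n$.

## 7 Conclusion

### 7.1 Summary

We proved that a channel which mixes to the maximally mixed state together with its conjugate halves the rank deficit of any process that precedes it, up to an additive constant. Under this assumption, the longest delay between one-step mixing and strict complete contraction on $n$ qubits is $(1+o(1))\log n$. For unital stabilizer mixtures that mix to within $1/n$ with revealed randomness, the same value holds for the worst-case decoupling time and for the time at which the Doeblin coefficient becomes large.

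### 7.2 Open Questions

1. Does Corollary 7 hold, perhaps with larger constants, when only $u(\mathcal N_i)$ is small? Lemma 4 uses the conjugate copy in an essential way.

2. Does two-copy mixing imply an $O(\log n)$ bound on the approximate decoupling time of every unital channel? Lemma 4 requires exact containment of supports. Our results leave this time between order $\log n$ and order $n$.

3. Is there a halving law for channels with an arbitrary stationary state? This would require a weighted replacement for the rank in Definition 3.
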